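# Stochastic Hamiltonian Monte Carlo with Near-Optimal Gradient Complexity for Mean-Squared Lipschitz Convex Finite Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum can replace an inverse spectral gap by its square root, and subsampling can do the same for the sample size. We show that the two savings can be combined without any smoothness. Consider the density proportional to $\exp(-m\|x\|^2/2-n^{-1}\sum_i f_i(x))$ on $\mathbb R^d$, where the $f_i$ are convex and $G$-Lipschitz in the mean-squared sense. We propose Stochastic Epigraph-Lifted Hamiltonian Monte Carlo (SEL-HMC). Started from the Gaussian prior, it reaches KL divergence $\epsilon^2$ with an expected $\widetilde O(G\sqrt{n/m})$ evaluations of a component and its subgradient. The bound does not involve $d$ and is polylogarithmic in $1/\epsilon$. The best earlier dimension-free bound we know for this class is its square. We also prove that $\Omega(G\sqrt{n/m})$ evaluations are necessary when $G\ge 60\sqrt m$ and $d\ge\max\{n,G\sqrt{n/m}\}$. The upper bound extends, at a slower rate and in total variation, to weakly convex components under a log-Sobolev inequality.

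## 1 Introduction

Many samplers for large-scale Bayesian learning are built on the underdamped Langevin dynamics

$$
\mathrm dX_t=V_t\,\mathrm dt,\qquad \mathrm dV_t=-\gamma V_t\,\mathrm dt-\nabla f(X_t)\,\mathrm dt+\sqrt{2\gamma}\,\mathrm dB_t, \tag{1.1}
$$

whose position converges to $\pi\propto e^{-f}$. With a Gaussian prior and $n$ data points, the potential is

$$
f(x)=\frac m2\|x\|^2+\frac1n\sum_{i=1}^nf_i(x). \tag{1.2}
$$

Stochastic gradient HMC [1] simulates (1.1) with mini-batches. Zou, Xu and Gu [2] combined it with the recursive estimator of [3] and reduced the factor $n$ of full-gradient methods to $\sqrt n$ for smooth dissipative potentials. They also pointed out that the spectral gap of (1.1) can be as large as the square root of the overdamped gap. This suggests that the two square roots should multiply.

Their variance bound needs Lipschitz gradients, which excludes hinge, quantile and other non-smooth losses. For such losses, the best dimension-free guarantees we know are linear in $\Lambda^2$, where

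$$\Lambda=G/\sqrt m$$

and $G$ is the Lipschitz constant [4–6]. One might expect this to be optimal, since momentum does not accelerate high-dimensional non-smooth convex *optimization* with a subgradient oracle [7].

We show that sampling behaves differently. For convex components that are $G$-Lipschitz in mean square, the complexity in high dimension is $\widetilde\Theta(\sqrt n\,\Lambda)$. Here a *query* $(i,x)$ returns $f_i(x)$ and a subgradient of $f_i$ at $x$. The *gradient complexity* is the expected number of queries.

The obstacle to acceleration is that gradient noise must be balanced by friction, and large friction makes the motion diffusive. We give each component an auxiliary coordinate, with its own momentum, that stays near the graph of that component. All random velocity changes are then normal to these graphs. The wall potential is curved in these normal directions, and its curvature absorbs the effect of the friction.

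### 1.1 Our contributions

- **Upper bound.** For convex, mean-squared Lipschitz components, SEL-HMC has gradient complexity $\widetilde O(\sqrt n\,\Lambda)$. It needs no warm start, minimizer or proximal oracle, and uses $O(d)$ arithmetic operations per query. To our knowledge the rate is new even for $n=1$.
- **Lower bound.** On the same class, every randomized algorithm needs $\Omega(\sqrt n\,\Lambda)$ queries if $\Lambda\ge60$ and $d\ge n\vee\sqrt n\Lambda$.
- **Non-log-concave targets.** Suppose the components are only $\ell$-weakly convex and $\pi$ satisfies a log-Sobolev inequality with constant $\lambda_*$. Then $\widetilde O(G\sqrt{n(\ell+\lambda_*)}/\lambda_*)$ queries suffice in total variation.

### 1.2 Additional related work

**Non-smooth sampling.** Subgradient Langevin methods have guarantees polynomial in $1/\epsilon$ [8]. The high-accuracy bounds of [4–6] use the proximal sampler [9, 10]. The recent work [11] treats non-smooth targets with proximal oracles. In optimization, Woodworth and Srebro [12] obtain square-root rates for non-smooth finite sums, also with proximal oracles. Table 1 compares dimension-free guarantees.

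Table 1: Gradient complexity for (1.2) with convex components, up to logarithms. The lower bounds need $\Lambda\ge 60$ and high dimension.

| Method | Each $f_i$ is $G$-Lipschitz | Mean-squared $G$-Lipschitz |
|---|---|---|
| Full-gradient proximal sampler [5, 6] | $n\Lambda^2$ | $n\Lambda^2$ |
| Subsampled proximal sampler [4] (values only) | $\Lambda^2$ | $n\Lambda^2$ |
| **SEL-HMC** (Corollary 3.4) | $\sqrt n\,\Lambda$ | $\sqrt n\,\Lambda$ |
| **Lower bound** (Theorem 3.6, Remark 3.7) | $\Lambda$ | $\sqrt n\,\Lambda$ |

**Acceleration.** Square-root rates for (1.1) with convex potentials were proved in $L^2$ by Cao, Lu and Wang [13] and in entropy by Lu [14]. Lu's idea is to bound the second time derivative of the squared Wasserstein distance. It was applied to randomized HMC in [15, 16], and related estimates for the bouncy particle sampler appear in [16, 17]. Our analysis rests on this idea. Lemma A.4 is a version for non-smooth jump dynamics, which we prove through entropic optimal transport. For accelerated algorithms on smooth targets, see [18].

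**Algorithmic ingredients.** Factorwise reflections come from the bouncy particle sampler [19], and their combination with a harmonic flow appears in the boomerang sampler [20]. One auxiliary variable per factor, and reflective dynamics, are classical in slice sampling [21, 22]. Epigraph lifts are used for sampling in [23, 24]. We add soft epigraph walls with suitably scaled momenta, and a braking move that keeps the event rate bounded far from equilibrium.

**Notation.** $\|\cdot\|$ is the Euclidean norm, $a\vee b=\max\{a,b\}$ and $s_-=(-s)\vee0$. We write $\mathrm{KL}$, $\mathrm{TV}$ and $\mathcal W_2$ for relative entropy, total variation and 2-Wasserstein distance, and a random variable may stand for its law. $\mathsf H$ is differential entropy and $\mathsf I$ is mutual information. $\widetilde O$ hides logarithmic factors, none of which involves $d$.

## 2 The proposed algorithm

Rescale space by $\sqrt m$ and set

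$$F_i(x)=\frac1nf_i\Big(\frac x{\sqrt m}\Big),\qquad \omega=\frac{\Lambda}{\sqrt n}.$$

In these coordinates, $\pi\propto\exp(-\|x\|^2/2-\sum_iF_i(x))$.

**The lifted target.** Fix $R\ge6$. Let $\psi$ be the convex function with $\psi(0)=0$ and $\psi'(s)=-\min\{s_-,R\}$. Let $\zeta$ be the law on $\mathbb R$ with density proportional to $e^{-s-\psi(s)}$. For $q=(x,r)\in\mathbb R^N$, where $N=d+n$, define

$$
s_i(q)=\omega r_i-F_i(x),\qquad U(q)=\frac12\|x\|^2+\sum_{i=1}^n\big[\omega r_i+\psi(s_i(q))\big]. \tag{2.1}
$$

Under $\mu\propto e^{-U}$, the vector $(x,s_1,\dots,s_n)$ has law $\pi\otimes\zeta^{\otimes n}$.

**The flow.** Let $p=(v,w)\in\mathbb R^N$ be the velocity. The part of $U$ that does not involve the data has gradient $c(q)=(x,\omega\mathbf 1)$. Its Hamiltonian flow $\Phi_t$ is

$$
(x,v)\mapsto(x\cos t+v\sin t,\ v\cos t-x\sin t),\qquad (r_i,w_i)\mapsto\big(r_i+tw_i-\tfrac12\omega t^2,\ w_i-\omega t\big). \tag{2.2}
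$$

**The jumps.** The data act only through velocity jumps. Put

$$
a_i=(-\nabla F_i(x),\omega e_i),\qquad \nu_i=\frac{a_i}{\|a_i\|},\qquad u_i=\langle\nu_i,p\rangle,\qquad \beta_i=|\psi'(s_i)|\,\|a_i\|. \tag{2.3}
$$

Component $i$ has two moves:

- *Reflection:* $p\mapsto p-2u_i\nu_i$, at rate $\beta_i|u_i|\,\mathbb 1\{-R\le u_i<0\}$.
- *Braking:* $p\mapsto p+R\nu_i$, at rate $2R\beta_i\,\mathbb 1\{u_i<-R\}$.

Assumption 3.1 below gives $\|a_i\|\le\sqrt2\,\omega$. The total rate of each component is therefore at most $\bar\lambda=3R^2\omega$, and Algorithm 1 simulates the process exactly.

---

**Algorithm 1** Stochastic Epigraph-Lifted HMC (SEL-HMC)

**Input:** threshold $R$ and number of epochs $J$. Draw $x_0\sim\mathcal N(0,I_d)$.

**For** $j=0,\dots,J-1$:

1. Set $x=x_j$. Independently draw $p\sim\mathcal N(0,I_N)$ and $s_1,\dots,s_n\sim\zeta$. Set $r_i=(F_i(x_j)+s_i)/\omega$.
2. Draw $\tau\in[0,4]$ with density $(4-t)/8$.
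3. Follow (2.2) for time $\tau$. At each ring of a Poisson clock of rate $n\bar\lambda$:
   - draw $i\in[n]$ uniformly, query component $i$, and compute (2.3);
   - if $-R\le u_i<0$, reflect with probability $\beta_i|u_i|/\bar\lambda$;
   - if instead $u_i<-R$, brake with probability $2R\beta_i/\bar\lambda$.
4. Set $x_{j+1}=x$.

**Output:** $\widehat x=x_J/\sqrt m$.

---

The pair $(r_i,w_i)$ matters only when index $i$ is drawn, so we create and advance it only then. Each ring thus costs at most two queries, one at $x_j$ and one at the current point. No full pass over the data is required.

Because of braking, the process is not exactly invariant. We show that it can increase the KL divergence only by an amount exponentially small in $R^2$, however far it is from equilibrium.

## 3 Main theory

**Assumption 3.1** (Mean-squared Lipschitz continuity). There is $G>0$ such that, for all $x,y\in\mathbb R^d$,

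$$\frac1n\sum_{i=1}^n\big(f_i(x)-f_i(y)\big)^2\le G^2\|x-y\|^2 .$$

This holds if every $f_i$ is $G$-Lipschitz. It is the non-smooth counterpart of the mean-squared smoothness condition under which recursive variance reduction is optimal in optimization [3].

**Assumption 3.2** (Weak convexity). There is $\ell\ge0$ such that every $f_i+\ell\|\cdot\|^2/2$ is convex.

### 3.1 Convergence analysis of the proposed algorithm

**Theorem 3.3.** Let $R\ge6$, and suppose Assumptions 3.1 and 3.2 hold with $\ell\le m/(2R^3)$. Algorithm 1 makes at most $8R^2J\sqrt n\,\Lambda$ queries in expectation, and

$$
\mathrm{KL}(\widehat x\,\|\,\pi)\le\frac{\Lambda^2}2\exp\Big(-\frac J{260R^5}\Big)+3120\,R^7n(1+\Lambda)\,e^{-R^2/4}.
$$

The first term measures mixing and the second is the bias due to the threshold $R$. There is no discretization error.

**Corollary 3.4.** Suppose the $f_i$ are convex and satisfy Assumption 3.1. For $\epsilon\in(0,1)$, let $\iota=\log(2n(1+\Lambda)/\epsilon)$. Choose $R^2=C\iota$ for a large universal constant $C$, and $J=\lceil520R^5\iota\rceil$. Then Algorithm 1 has gradient complexity

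$$O\big(G\sqrt{n/m}\;\iota^{9/2}\big),$$

and its output satisfies $\mathrm{KL}(\widehat x\|\pi)\le\epsilon^2$, $\mathrm{TV}(\widehat x,\pi)\le\epsilon$ and $\mathcal W_2(\widehat x,\pi)\le2\epsilon/\sqrt m$.

**Remark 3.5.** The unconstrained regularized exponential mechanism of [4] has the form (1.2), with $\Lambda\asymp n$ at a constant level of Gaussian differential privacy. The implementation in [4] uses $\widetilde O(n^2)$ value queries. Corollary 3.4 uses $\widetilde O(n^{3/2})$ value-and-subgradient queries.

### 3.2 A matching lower bound

**Theorem 3.6.** Let $n\ge1$, $\Lambda\ge60$ and $d\ge n\vee\sqrt n\Lambda$. Suppose a randomized algorithm attains total variation error at most $1/4$ for all convex $f_1,\dots,f_n$ satisfying Assumption 3.1 and every valid subgradient oracle. Then its worst-case gradient complexity is at least $\sqrt n\,\Lambda/50$.

**Remark 3.7.** Taking all components equal to the hard instance for $n=1$ gives the lower bound $\Lambda/50$ for individually $G$-Lipschitz components, when $d\ge\Lambda\ge60$. For that smaller class, Corollary 3.4 and [4] give the upper bound $\widetilde O(\min\{\sqrt n\Lambda,\Lambda^2\})$. These bounds match up to logarithms for bounded $n$. We do not determine the optimal dependence on $n$ for this subclass.

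### 3.3 Implication for non-log-concave densities

Under Assumption 3.1, the potential (1.2) is dissipative: $\langle\nabla f(x),x\rangle\ge m\|x\|^2/2-G^2/(2m)$. When $\ell>m$, it may have many local minima.

**Corollary 3.8.** Suppose Assumptions 3.1 and 3.2 hold with any $\ell\ge0$. Suppose also that, for a known $\lambda_*>0$,

$$\mathrm{KL}(\rho\|\pi)\le\frac1{2\lambda_*}\mathbb E_\rho\|\nabla\log(\rho/\pi)\|^2\quad\text{for all }\rho.$$

Then the proximal sampler, with Algorithm 1 as its inner routine, attains total variation error $\epsilon$ with gradient complexity $\widetilde O\big(G\sqrt{n(\ell+\lambda_*)}/\lambda_*\big)$. The hidden factor is polylogarithmic in $n$, $1+\Lambda$, $1+\ell/\lambda_*$ and $1/\epsilon$.

## 4 Conclusions

For a Gaussian prior and convex, mean-squared Lipschitz components, the high-dimensional gradient complexity of sampling is $\widetilde\Theta(G\sqrt{n/m})$ once $G/\sqrt m\ge60$. The gains from momentum and subsampling therefore multiply, even without smoothness. We have not optimized constants or logarithms. The optimal rates in low dimension and for individually Lipschitz components remain open.

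## A Proof of main theory

We use the rescaled coordinates of Section 2, in which Assumption 3.1 reads

$$\sum_i(F_i(x)-F_i(y))^2\le\omega^2\|x-y\|^2. \tag{A.1}$$

Hence $\sum_iF_i$ is $\Lambda$-Lipschitz, and the Jacobian of $(F_i)_i$ has operator norm at most $\omega$ wherever it exists. On the remaining null set we define all gradients to be zero. Almost surely no clock ring occurs there. Since $\|a_i\|\ge\omega$,

$$\sum_i\langle\nu_i,p\rangle^2\le(\|v\|+\|w\|)^2\le2\|p\|^2. \tag{A.2}$$

We use two standard facts [25]:

- *Talagrand's inequality:* a $\kappa$-strongly log-concave $\pi'$ satisfies $\mathcal W_2^2(\rho,\pi')\le2\,\mathrm{KL}(\rho\|\pi')/\kappa$.
- *Gaussian concentration:* a $\Lambda$-Lipschitz function $g$ of a standard Gaussian satisfies $\log\mathbb Ee^{g-\mathbb Eg}\le\Lambda^2/2$.

### A.1 Proof of Theorem 3.3

Call a density $\rho$ *regular* if $e^{-C(1+\|z\|^2)}\le\rho(z)\le Ce^{-\|z\|/C}$ for some finite $C$. Such constants only justify limits and never enter the final bounds.

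Consider one epoch whose initial point has a regular density. Let $Z_t=(Q_t,P_t)$, $t\in[0,4]$, be the process, and let $X_t$ be the first block of $Q_t$. Set $\Pi=\mu\otimes\mathcal N(0,I_N)$ and $\delta=e^{-R^2/4}$. The chain rule splits $\mathrm{KL}(Z_t\|\Pi)$ into three nonnegative terms:

$$K_t=\mathrm{KL}(X_t\|\pi),\qquad K^s_t=\mathrm{KL}(Q_t\|\mu)-K_t,\qquad K_t^p=\mathrm{KL}(Z_t\|\Pi)-\mathrm{KL}(Q_t\|\mu).$$

Index the $2n$ jump types by $j$, with rates $\lambda_j(z)$ and maps $S_j$. Each $S_j$ is a volume-preserving bijection that fixes $q$. Write $\mathcal J\rho=\sum_j[(\lambda_j\rho)\circ S_j^{-1}-\lambda_j\rho]$.

**Lemma A.1.** $Z_t$ has a density $\rho_t$ with the following properties.

1. It is regular, uniformly in $t\in[0,4]$.
2. The map $t\mapsto\rho_t(\Phi_tz)$ is absolutely continuous, with derivative $(\mathcal J\rho_t)(\Phi_tz)$.
3. The map $(t,t')\mapsto\rho_t\circ\Phi_{t'}$ is continuous into $L^1((1+\|z\|^2)\mathrm dz)$. The entropies of this density and of its marginals are continuous in $(t,t')$.

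**Lemma A.2.** For $t\in[0,4]$, we have $K_t+K^s_t+K^p_t\le K_0+12R^2n\omega\delta$.

Multiplying each jump by its rate shows that the mean acceleration is

$$A(q,p)=-c(q)+\sum_i\theta(u_i)\,|\psi'(s_i)|\,a_i,\qquad\theta(u)=2\min\{u_-,R\}^2 .$$

Let $\bar A_t(q)=\mathbb E[A(Z_t)\mid Q_t=q]$. Also define $\chi(s)=|s|\,\mathbb 1\{s\notin[-R,R^2]\}$ and $\mathcal X(q)=\sum_i\chi(s_i(q))$. In the next two lemmas, $\sigma$ is any law on $\mathbb R^N$ with bounded density and compact support.

**Lemma A.3.** We have $\mathbb E_\mu\mathcal X\le2n\delta$. For every coupling of $Q_t$ with $Y\sim\sigma$,

$$\mathbb E\langle\bar A_t(Q_t),Q_t-Y\rangle\le\mathbb E_\sigma[U+4R^3\mathcal X]-\mathbb EU(Q_t)+128R^5K^p_t+8R^3K^s_t+9R^3n\delta .$$

**Lemma A.4.** Let $B$ be a continuous function. Suppose $\mathbb E\langle\bar A_t(Q_t),Q_t-Y\rangle\le B(t)$ for all $t\in[0,4]$ and all couplings with $Y\sim\sigma$. Then

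$$0\le\frac12\mathcal W_2^2(Q_0,\sigma)+\int_0^4(4-t)\big[2K^p_t+\mathsf H(Q_t)-\mathsf H(\sigma)+B(t)\big]\mathrm dt .$$

*Proof of Theorem 3.3.* Apply Lemma A.4 with the bound of Lemma A.3, which is continuous in $t$ by Lemma A.1. Note that

$$\mathsf H(Q_t)-\mathbb EU(Q_t)-\mathsf H(\sigma)+\mathbb E_\sigma U=\mathrm{KL}(\sigma\|\mu)-K_t-K^s_t.$$

Take $\sigma$ to be $\mu$ conditioned on a ball, and let the radius tend to infinity. With $M=129R^5$, we obtain

$$0\le\frac12\mathcal W_2^2(Q_0,\mu)+\int_0^4(4-t)\big[M(K^p_t+K^s_t)-K_t+17R^3n\delta\big]\mathrm dt. \tag{A.3}$$

Couple $X_0$ optimally with $\pi$, and use the same slacks $s_i$ on both sides. By (A.1), $\mathcal W_2^2(Q_0,\mu)\le2\mathcal W_2^2(X_0,\pi)$. Since $\pi$ is $1/2$-strongly log-concave, this is at most $8K_0$.

Divide (A.3) by $8$ and use Lemma A.2 to get

$$(M+1)\,\mathbb E_\tau K_\tau\le(M+\tfrac12)K_0+12MR^2n\omega\delta+17R^3n\delta .$$

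Convexity of the KL divergence and $\omega\le\Lambda$ now give

$$\mathrm{KL}(x_{j+1}\|\pi)\le\Big(1-\frac1{260R^5}\Big)\mathrm{KL}(x_j\|\pi)+12R^2n(1+\Lambda)\delta. \tag{A.4}$$

By Lemma A.1, $x_{j+1}$ again has a regular density, so (A.4) can be iterated. With $F=\sum_iF_i$, Gaussian concentration gives

$$\mathrm{KL}(x_0\|\pi)=\log\mathbb Ee^{-F(x_0)+\mathbb EF(x_0)}\le\Lambda^2/2.$$

This proves the error bound. Since $\mathbb E\tau=4/3$, an epoch uses at most $2n\bar\lambda\cdot4/3=8R^2\sqrt n\Lambda$ queries in expectation. ∎

### A.2 Proof of Corollary 3.4

For large $C$, each term in Theorem 3.3 is at most $\epsilon^2/2$, and $R^2J=O(\iota^{9/2})$. The other two guarantees follow from the inequalities of Pinsker and Talagrand. ∎

### A.3 Proof of Theorem 3.6

We place the hidden-sign function of [7, 26] on orthogonal blocks, as is done for smooth sums in [3]. Let $k=1\vee\lfloor\omega/5\rfloor$, so that $nk\le d$. Label $nk$ of the coordinates as $x_{ij}$. For independent uniform signs $\xi_{ij}$, set

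$$F_i(x)=\omega\max_{j\le k}\xi_{ij}x_{ij}.$$

These functions are convex and satisfy (A.1).

To answer a query $(i,x)$, the oracle reads the signs $\xi_{ij}$ in decreasing order of $|x_{ij}|$, breaking ties by index. It stops at the first $j$ with $\xi_{ij}x_{ij}\ge0$, or at the last index if there is none. That index attains the maximum, so it determines the value and a subgradient.

Each previously unread sign stops the scan with probability at least $1/2$. If $T$ is the number of queries, at most $2\mathbb ET$ signs are therefore read in expectation. Given the signs read and the algorithm's randomness, the unread signs remain independent and uniform.

*Case $\omega\ge5$.* For a standard Gaussian $y\in\mathbb R^k$, we have $\mathbb P(\max_jy_j\le-1)\ge e^{-2k}$. Hence $\mathbb Ee^{-\omega\max_jy_j}\ge e^{\omega-2k}\ge e^3$, and

$$\pi\big(\max_j\xi_{ij}x_{ij}\ge0\big)\le e^{-3}<0.05 .$$

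Consider the fraction of pairs $(i,j)$ with $\xi_{ij}x_{ij}<0$. Its mean is at least $0.95$ under $\pi$, and so at least $0.7$ for the output. By the previous paragraph, its mean for the output is at most $1/2+\mathbb ET/(nk)$. Thus $\mathbb ET\ge nk/5\ge n\omega/50$.

*Case $\omega<5$.* Now $k=1$, and under $\pi$ the $x_{i1}$ are independent with laws $\mathcal N(-\omega\xi_{i1},1)$. Let $V=\sum_i\operatorname{sign}(-\xi_{i1}x_{i1})$. Under $\pi$, its variance is at most $n$. Its mean is $n\,\mathbb P(|\mathcal N(0,1)|\le\omega)\ge n\omega/6$, by concavity in $\omega\in[0,5]$. Since $n\omega^2=\Lambda^2$, Chebyshev's inequality gives $\pi(V<n\omega/12)\le144/\Lambda^2$.

For the output, $V\le T+V'$, where $V'$ sums over the unread signs and $\mathbb EV'^2\le n$. Therefore

$$\mathbb P(T\ge n\omega/24)\ge1-\frac14-\frac{144+576}{\Lambda^2}\ge0.55 ,$$

and again $\mathbb ET\ge n\omega/50$.

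In both cases, some choice of $\xi$ forces at least $n\omega/50=\sqrt n\Lambda/50$ expected queries. ∎

### A.4 Proof of Corollary 3.8

A proximal step draws $y\sim\mathcal N(x,hI)$ and then draws $x'$ from the density proportional to $e^{-f(x')-\|x'-y\|^2/(2h)}$. Under the log-Sobolev inequality, an exact step contracts the KL divergence by the factor $(1+\lambda_*h)^{-2}$ [10, Theorem 3].

Start from $\mathcal N(0,I/m)$, whose divergence from $\pi$ is at most $\Lambda^2/2$, and take $h^{-1}=2R^3(\ell+\lambda_*)$. Then $J'=\lceil2(\lambda_*h)^{-1}\log(1+\Lambda/\epsilon)\rceil$ exact steps give total variation error at most $\epsilon/2$.

After a translation, each inner target has the form (1.2) with precision $m'=m+h^{-1}\ge2R^3\ell$. Choose

$$R^2=C\log\big(2n(1+\Lambda)(1+\ell/\lambda_*)/\epsilon\big)$$

with $C$ large. By Theorem 3.3, polylogarithmically many epochs sample the inner target to total variation error $\epsilon/(2J')$, using $\widetilde O(G\sqrt{nh})$ queries. Adding errors and costs over the $J'$ steps proves the claim. ∎

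## B Proof of technical lemmas

### B.1 Proof of Lemma A.1

The density $\rho_0$ is regular, because the $F_i$ are Lipschitz and $|s|-2\le s+\psi(s)\le R|s|$.

The flow is affine and preserves volume. Hence $\Phi_{-t}(Z_t)$ is a pure jump process with bounded rates, bounded jump lengths and volume-preserving bijective jump maps. Its forward equation, for $g_t=\rho_t\circ\Phi_t$, is the integral form of claim 2.

For large $C$, the operators in this equation are uniformly bounded in the norm $\sup_ze^{\|z\|/C}|g(z)|$, and $\rho_0$ has finite norm. Picard iteration therefore converges in this norm. This gives claim 2, the upper bound in claim 1, and Lipschitz continuity of $t\mapsto g_t$ in the same norm. The event that the clock never rings gives $g_t\ge e^{-n\bar\lambda t}\rho_0$, which is the lower bound.

Composition with $\Phi_{t'}$ is strongly continuous on the weighted $L^1$ space, which gives the first part of claim 3. Continuity of the entropies follows by dominated convergence, since $|g\log g|\le C\sqrt g$ for bounded $g$. ∎

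### B.2 Proof of Lemma A.2

Let $\mathcal E(q,p)=U(q)+\|p\|^2/2$. Up to a constant, $\mathrm{KL}(Z_t\|\Pi)=\int\rho_t\log\rho_t+\mathbb E\mathcal E(Z_t)$.

Along the flow, $\mathcal E$ has derivative $\sum_i\psi'(s_i)\langle a_i,p\rangle=-\sum_i\beta_iu_i$. The chain rule applies at almost every time because $X_t$ has a density. Reflection preserves $\mathcal E$, and braking changes it by $Ru_i+R^2/2$. Thus, for almost every $t$,

$$\frac{\mathrm d}{\mathrm dt}\mathbb E\mathcal E(Z_t)=\sum_i\mathbb E\Big[-\beta_iu_i+2R\beta_i\big(Ru_i+\tfrac12R^2\big)\mathbb 1\{u_i<-R\}\Big].$$

Claims 1 and 2 of Lemma A.1 justify

$$\frac{\mathrm d}{\mathrm dt}\int\rho_t\log\rho_t=\sum_j\int\lambda_j\rho_t\log\frac{\rho_t\circ S_j}{\rho_t}.$$

For a reflection, use $\log a\le a-1$ and $S_j^{-1}=S_j$. Its term is at most

$$\int\rho_t(\lambda_j\circ S_j-\lambda_j)=\mathbb E\big[\beta_iu_i\mathbb 1\{|u_i|\le R\}\big].$$

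For braking, use $\log a\le\log(1/\delta)+\delta a$. Its term is at most $(R^2/4)\,\mathbb E\lambda_j+\delta\bar\lambda$.

Add these bounds to the energy derivative. Apart from $\delta\bar\lambda$, the integrand for component $i$ is zero when $|u_i|\le R$, and equals $-\beta_iu_i\le0$ when $u_i>R$. When $u_i<-R$, it equals

$$\beta_i\big[|u_i|+2R\big(-R|u_i|+\tfrac34R^2\big)\big]\le\beta_i|u_i|(1-R^2/2)\le0 .$$

Hence $\frac{\mathrm d}{\mathrm dt}\mathrm{KL}(Z_t\|\Pi)\le n\bar\lambda\delta$. Integrating from $\mathrm{KL}(Z_0\|\Pi)=K_0$ proves the lemma. ∎

### B.3 Proof of Lemma A.3

**Step 1: a scalar inequality.** Let $s,s'\in\mathbb R$, $\vartheta\in[0,2R^2]$ and $b=|\psi'(s)|$. We claim that

$$\vartheta b(s-s')\le\psi(s')-\psi(s)+R^3(\vartheta-1)^2+4R^3\big(\chi(s)+\chi(s')\big). \tag{B.1}$$

Let $D=\psi(s')-\psi(s)+b(s'-s)\ge0$ and $e=(\vartheta-1)b(s-s')$. The left side of (B.1) equals $\psi(s')-\psi(s)+e-D$, so it suffices to bound $e-D$. If $s\ge0$, then $e=0$. Three cases remain.

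- *$s\in[-R,0)$ and $s'\in[-R,R^2]$.* If $s'\le0$, then $D=(s-s')^2/2$. If $s'>0$, then $D\ge b(s'-s)/2$ and $b(s'-s)\le2R^3$. Either way $b^2(s-s')^2\le4R^3D$, and Young's inequality gives $e\le R^3(\vartheta-1)^2+D$.
- *$s\in[-R,0)$ and $s'\notin[-R,R^2]$.* Here $|s|\le|s'|$, so $e\le4R^3\chi(s')$.
- *$s<-R$.* If $s'<s$, then $e\le2R^3\chi(s')$. Otherwise $e\le R(s'-s)\le2R^2\chi(s)+R\chi(s')$.

**Step 2: convexity.** Let $q=(x,r)$ and $q'=(x',r')$. Weak convexity gives

$$\langle a_i(q),q-q'\rangle\le s_i(q)-s_i(q')+\frac{\ell}{2nm}\|x-x'\|^2.$$

Moreover,

$$-\langle c(q),q-q'\rangle=\tfrac12\|x'\|^2-\tfrac12\|x\|^2-\tfrac12\|x-x'\|^2+\omega\sum_i(r_i'-r_i).$$

Set $\vartheta_i(q)=\mathbb E[\theta(u_i)\mid Q_t=q]\in[0,2R^2]$. Since $\vartheta_i|\psi'(s_i)|\le2R^3$ and $\ell\le m/(2R^3)$, the terms in $\|x-x'\|^2$ have a nonpositive sum. Applying (B.1) to each component yields

$$\langle\bar A_t(q),q-q'\rangle\le U(q')-U(q)+R^3\sum_i(\vartheta_i(q)-1)^2+4R^3\big(\mathcal X(q)+\mathcal X(q')\big). \tag{B.2}$$

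**Step 3: the velocity term.** For a standard normal $g$, let $\vartheta_*=\mathbb E\theta(g)=\mathbb E\min\{g^2,R^2\}$. Then $0\le1-\vartheta_*\le2e^{-R^2/2}$.

Given $Q_t=q$, couple $P_t$ optimally with $P'\sim\mathcal N(0,I_N)$. The function $\theta$ is $4R$-Lipschitz. By (A.2) and Talagrand's inequality,

$$\mathbb E\sum_i(\vartheta_i-\vartheta_*)^2\le16R^2\,\mathbb E\sum_i\langle\nu_i,P_t-P'\rangle^2\le64R^2K^p_t .$$

Therefore $\mathbb E\sum_i(\vartheta_i-1)^2\le128R^2K_t^p+n\delta$.

**Step 4: the slack term.** The normalizing constant of $\zeta$ is at least $1$. For $R\ge6$, it follows that

$$\mathbb E_\zeta e^{\chi/2}-1\le\int_{R^2}^\infty e^{-s/2}\mathrm ds+\int_R^\infty e^{(3/2-R)s+R^2/2}\mathrm ds\le\delta .$$

This gives $\mathbb E_\mu\mathcal X\le2n\delta$. The Donsker–Varadhan inequality, applied conditionally on $X_t$, gives $\mathbb E\mathcal X(Q_t)\le2K^s_t+2n\delta$. Taking expectations in (B.2) completes the proof. ∎

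### B.4 Proof of Lemma A.4

For $\alpha>0$ and a regular density $\rho$ on $\mathbb R^N$, define

$$\mathcal S_\alpha(\rho)=\inf_{Q\sim\rho,\,Y\sim\sigma}\Big\{\frac12\mathbb E\|Q-Y\|^2+\alpha\,\mathsf I(Q;Y)\Big\}-\frac\alpha2\big(\mathsf H(\rho)+\mathsf H(\sigma)\big)+\frac{N\alpha}2\log(2\pi\alpha).$$

**Lemma B.1.** $\mathcal S_\alpha(\rho)\le\mathcal S_{2\alpha}(\rho)$.

Let $L$ be a large integer, and set $\eta=4/L$, $\alpha=\eta^2$ and $W_k=\mathcal S_\alpha(Q_{k\eta})$. We bound the second differences of $W_k$. All error terms refer to $L\to\infty$ with the problem and $\sigma$ fixed, and are uniform in $k$.

Fix $t=k\eta$ with $0<k<L$. Write $(Q,P)=Z_t$ and $Q_\pm=Q_{t\pm\eta}$. Choose $Y\sim\sigma$ that attains the infimum in $\mathcal S_\alpha(Q)$ to within $\eta^3$ and is conditionally independent of the path given $Q$.

**Step 1: the transport cost.** We claim that

$$\tfrac12\mathbb E\|Q_+-Y\|^2+\tfrac12\mathbb E\|Q_--Y\|^2-\mathbb E\|Q-Y\|^2\le\eta^2\big(\mathbb E\|P\|^2+B(t)+o(1)\big). \tag{B.3}$$

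Let $\phi(q)=q-\mathbb E[Y\mid Q=q]$. Since $\sigma$ has compact support, $\|\phi(q)\|\le C(1+\|q\|)$ uniformly in $t$ and $\eta$. The left side of (B.3) equals

$$\tfrac12\sum_\pm\mathbb E\|Q_\pm-Q\|^2+\mathbb E\Big\langle\int_{t-\eta}^{t+\eta}(\eta-|t'-t|)\,\mathrm dP_{t'},\ \phi(Q)\Big\rangle .$$

The first term is $\eta^2\mathbb E\|P\|^2+o(\eta^2)$. The continuous part of $\mathrm dP$ contributes $-\eta^2\mathbb E\langle c(Q),\phi(Q)\rangle+o(\eta^2)$.

For a jump at time $t'$, replace $Q$ by the position of $\Phi_{t-t'}(Z_{t'})$ if $t'\le t$, and by the position of $\Phi_{t-t'}(Z_{t'-})$ if $t'>t$. This changes nothing unless the window contains at least two rings, so the total error is $O(\eta^3)$.

Let $\Delta_j(z)$ be the velocity increment of jump type $j$, and regard $\phi$ as a function of $z$. By the compensation formula, the jumps then contribute

$$\sum_j\int_{t-\eta}^{t+\eta}(\eta-|t'-t|)\int\big\langle\mathsf m_{j,t'}\circ\Phi_{t'-t}(z),\phi(z)\big\rangle\,\mathrm dz\,\mathrm dt'.$$

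Here $\mathsf m_{j,t'}=\lambda_j\rho_{t'}\Delta_j$ for $t'>t$, and $\mathsf m_{j,t'}=(\lambda_j\rho_{t'}\Delta_j)\circ S_j^{-1}$ for $t'\le t$.

By Lemma A.1, each of these two expressions traces a continuous, hence compact, curve in $L^1((1+\|z\|)\mathrm dz)$. Strong continuity of the flow is uniform on compact sets. As $S_j$ fixes $q$, the inner integral is therefore $\mathbb E[\lambda_j\langle\Delta_j,\phi\rangle(Z_t)]+o(1)$ in both cases.

The continuous and jump parts together give $\eta^2\mathbb E\langle\bar A_t(Q),Q-Y\rangle+o(\eta^2)$. This proves (B.3).

**Step 2: the mutual information.** Let $Q_\pm^0$ be the position of $\Phi_{\pm\eta}(Q,P)$. By (2.2), the map $(Q,P)\mapsto(Q^0_+,Q^0_-)$ is an affine bijection with absolute determinant $(2\eta)^N(1+o(1))$. In particular, $\mathsf I(Q_+^0,Q_-^0;Y)=\mathsf I(Q;Y)$. The chain rule and Lemma A.1 give

$$
\begin{aligned}
\mathsf I(Q^0_+;Y)+\mathsf I(Q^0_-;Y)&\le\mathsf I(Q^0_+,Q^0_-;Y)+\mathsf I(Q^0_+;Q^0_-)\\
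&=\mathsf I(Q;Y)+2\mathsf H(Q)-\mathsf H(Q,P)-N\log(2\eta)+o(1).
\end{aligned}\tag{B.4}
$$

To pass from $Q^0_\pm$ to $Q_\pm$, let $E$ be the event that the window contains no ring. Then $\mathbb P(E^c)=O(\eta)$, and $Q_\pm=Q^0_\pm$ on $E$.

Cover the support of $\sigma$ by $O(\eta^{-2N})$ disjoint cubes of side $\eta^2$. On $E$, set $Y'=Y$. On $E^c$, draw $Y'$ afresh from the law of $Y$ given $E^c$ and the cube containing $Y$. Then $Y'\sim\sigma$, and $\mathbb E\|Q_\pm-Y'\|^2=\mathbb E\|Q_\pm-Y\|^2+o(\eta^2)$.

Conditioning on $\mathbb 1_E$ changes a mutual information by at most the Shannon entropy of $\mathbb 1_E$, which is $o(1)$. On $E^c$, the variable $Y'$ depends on the path only through its cube. Hence

$$\mathsf I(Q_\pm;Y')\le\mathbb P(E)\,\mathsf I(Q^0_\pm;Y\mid E)+O\big(\eta\log(1/\eta)\big)+o(1)\le\mathsf I(Q_\pm^0;Y)+o(1). \tag{B.5}$$

**Step 3: the second difference.** By Lemma B.1, $W_{k\pm1}\le\mathcal S_{2\alpha}(Q_\pm)$. Bound the right side using the coupling $(Q_\pm,Y')$, and insert (B.3)–(B.5). The terms $2\alpha\,\mathsf I(Q;Y)$ cancel against those in $2W_k$, and the constants combine to

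$$2N\log(4\pi\alpha)-N\log(2\pi\alpha)-2N\log(2\eta)=N\log(2\pi).$$

We also have $\mathsf H(Q_\pm)=\mathsf H(Q)+o(1)$ and

$$2K^p_t=\mathbb E\|P\|^2+N\log(2\pi)-2\mathsf H(Q,P)+2\mathsf H(Q).$$

Therefore

$$W_{k+1}-2W_k+W_{k-1}\le\eta^2\big[2K_t^p+\mathsf H(Q_t)-\mathsf H(\sigma)+B(t)+o(1)\big]. \tag{B.6}$$

**Step 4: the endpoints.** We need three bounds.

- Mutual information is nonnegative, so $W_L\ge-o(1)$.
- Take a $\mathcal W_2$-optimal coupling of $Q_0$ and $\sigma$, and redraw $Y$ within its cube. The mutual information becomes $O(\log(1/\eta))$, so $W_0\le\frac12\mathcal W_2^2(Q_0,\sigma)+o(1)$.
- Choose $Y$ as before, but at $t=0$. Data processing gives $\mathsf I(Q_\eta;Y)\le\mathsf I(Q_0;Y)$. Since $P_0$ is centered and independent of $(Q_0,Y)$, the transport cost changes by $o(\eta)$ between times $0$ and $\eta$. Thus $W_1-W_0\le o(\eta)$.

Substitute these bounds and (B.6) into the identity

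$$W_L=W_0+L(W_1-W_0)+\sum_{k=1}^{L-1}(L-k)(W_{k+1}-2W_k+W_{k-1}).$$

The resulting Riemann sum has a continuous integrand. Letting $L\to\infty$ proves the lemma. ∎

## C Proof of Lemma B.1

We use the dynamic formulation of entropic optimal transport [27, Eq. (4)]. For probability densities $\rho,\sigma$ that are bounded and compactly supported, it states that

$$2\mathcal S_\alpha(\rho)=\inf\int_0^1\!\!\int\Big(\|\mathsf v_t\|^2+\frac{\alpha^2}4\|\nabla\log\varrho_t\|^2\Big)\varrho_t\,\mathrm dq\,\mathrm dt .$$

The infimum is over solutions of $\partial_t\varrho+\nabla\cdot(\varrho\mathsf v)=0$ with $\varrho_0=\rho$ and $\varrho_1=\sigma$. The right side is nondecreasing in $\alpha$, which proves the claim for compactly supported densities.

We extend it to regular $\rho$ by truncation. For a nonnegative integrable $\Gamma(q,y)$ with marginals $\Gamma_1,\Gamma_2$, put

$$\mathcal C_\alpha(\Gamma)=\int\Big[\frac12\|q-y\|^2+\frac\alpha2\log\frac{\Gamma}{\Gamma_1}+\frac\alpha2\log\frac\Gamma{\Gamma_2}+\frac{N\alpha}2\log(2\pi\alpha)\Big]\Gamma .$$

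Then $\mathcal S_\alpha(\rho)$ is the infimum of $\mathcal C_\alpha$ over couplings of $\rho$ and $\sigma$. The functional $\mathcal C_\alpha$ is positively homogeneous, and it is subadditive by the log-sum inequality.

Let $\Gamma$ be a coupling with finite mutual information. Write $\Gamma=\Gamma'+\Gamma''$, where $\Gamma'$ is the restriction to $\|q\|\le b$. The marginals of $\Gamma'$ are bounded and compactly supported. The compact case therefore gives $\widetilde\Gamma$ with the same marginals as $\Gamma'$ and $\mathcal C_\alpha(\widetilde\Gamma)\le\mathcal C_{2\alpha}(\Gamma')+1/b$. Hence

$$\mathcal S_\alpha(\rho)\le\mathcal C_\alpha(\widetilde\Gamma+\Gamma'')\le\mathcal C_{2\alpha}(\Gamma')+\mathcal C_\alpha(\Gamma'')+1/b .$$

We have $\int\Gamma|\log\Gamma|<\infty$, and the marginals of $\Gamma'$ and $\Gamma''$ are dominated by $\rho$ and $\sigma$. By dominated convergence, the right side tends to $\mathcal C_{2\alpha}(\Gamma)$ as $b\to\infty$. Taking the infimum over $\Gamma$ completes the proof. ∎
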